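# A Cauchy–Schwarz Proof of Optimality for Unbiased Low-Rank Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note we give a short proof that sampling the singular components of a matrix has minimal variance among all unbiased approximations of bounded rank. This is the main theorem behind the randomized vector-Jacobian products of Bakong, Massoulié, Oyallon and Scaman. We read sampling probabilities off the range of an arbitrary unbiased sketch. One application of the Cauchy–Schwarz inequality then shows that sampling with these probabilities is at least as good as the sketch itself. The proof uses no majorization, duality or Eckart–Young theorem, and it never computes the optimal probabilities. It also holds when the rank is bounded only in expectation.

## 1 Introduction

Backpropagation computes gradients through a chain of vector-Jacobian products (VJPs). Bakong et al. (2026) reduce its cost by substituting random low-rank estimates for these products. When the estimates are unbiased, the price paid is extra gradient variance. This raises a question about a single matrix $M$: which random matrix $S$ with mean $M$ and rank at most $r$ minimizes $\mathbb E\|S-M\|_F^2$?

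Their Lemma 3.1 gives the answer. One keeps the $i$-th singular component of $M$ with probability $p_i$ and rescales it by $1/p_i$, where $p$ minimizes $\sum_i\sigma_i^2/p_i$ subject to $\sum_i p_i=r$. The difficulty lies in the lower bound, because a competing sketch need not share any singular vector with $M$. Bakong et al. handle this by weak majorization. The simplest earlier proof we know, due to Benzing et al. (2019) and Barnes et al. (2025), uses duality and the Eckart–Young–Mirsky theorem. Both proofs first locate a threshold between large and small singular values, and then build a lower bound tailored to it.

We instead show that every competitor supplies its own sampling probabilities. If $P$ projects onto the range of $S$ and $u_i$ is a left singular vector of $M$, then $\mathbb E\|Pu_i\|^2$ acts as the probability that $S$ keeps component $i$. The projector $P$ is also used by Liu (2026), in a related second-moment bound.

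**Contributions.** **(1)** We prove the optimality theorem in full, with a lower bound that takes three displayed lines and no matrix theory beyond the singular value decomposition (SVD) of $M$. **(2)** The same lines cover all sketches of *expected* rank at most $r$. **(3)** We deduce the optimal VJP sketch (Proposition 3.3 of Bakong et al.) and treat its degenerate cases.

Earlier proofs are compared with ours in Section 5, after the Conclusion.

## 2 Sketching Under a Rank Budget

### 2.1 Variance of an Unbiased Sketch

Fix $M\in\mathbb R^{m\times n}$, let $q=\min(m,n)$, and fix an integer $1\le r<q$. Write the SVD as $M=\sum_{i=1}^q\sigma_iu_iv_i^\top$. An *unbiased sketch* of $M$ is a random matrix $S$ with $\mathbb E[S]=M$. Expanding the square gives

$$
\mathbb E\|S-M\|_F^2=\mathbb E\|S\|_F^2-\|M\|_F^2. \tag{1}
$$

We also recall that $\sum_i\|Aw_i\|^2\le\|A\|_F^2$ for any matrix $A$ and orthonormal family $(w_i)$, since equality holds once the family is completed to a basis.

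### 2.2 Cost of Sampling Probabilities

Define

$$
\mathcal P_r=\Big\{p\in[0,1]^q:\ \sum_{i=1}^q p_i=r\Big\},\qquad
\Phi(p)=\sum_{i:\,\sigma_i>0}\frac{\sigma_i^2}{p_i}\in[0,\infty].
$$

The function $\Phi$ is lower semicontinuous on the compact set $\mathcal P_r$ and is finite at $(r/q,\dots,r/q)$. It therefore has a minimizer, and every minimizer has $p_i>0$ whenever $\sigma_i>0$.

## 3 Optimal Sketches via Range Projections

**The Matrix Problem.** The following statement contains Lemma 3.1 of Bakong et al. (2026), where competitors must have rank at most $r$ in every realization.

**Theorem 3.1 (Optimality of singular component sampling).** *Let $p$ minimize $\Phi$ over $\mathcal P_r$.*

*(i) (Lower bound.) Every unbiased sketch $S$ of $M$ with $\mathbb E[\operatorname{rank}S]\le r$ satisfies*

$$
\mathbb E\|S-M\|_F^2\ \ge\ \Phi(p)-\|M\|_F^2 .
$$

*(ii) (Attainment.) There exist Bernoulli variables $Z_i$ with parameters $p_i$ such that $\sum_{i=1}^q Z_i\equiv r$. For any such variables, the sketch*

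$$
S^\star=\sum_{i:\,\sigma_i>0}\sigma_i\frac{Z_i}{p_i}\,u_iv_i^\top
$$

*is unbiased, has rank at most $r$, and achieves equality in (i).*

*Proof.* (i) By (1), we must show $\mathbb E\|S\|_F^2\ge\Phi(p)$, and we may assume the left side is finite. Let $P=SS^{+}$ be the orthogonal projector onto the range of $S$, and set $\pi_i=\mathbb E\|Pu_i\|^2$. Then

$$
0\le\pi_i\le1,\qquad \sum_{i=1}^q\pi_i\le\mathbb E\|P\|_F^2=\mathbb E[\operatorname{rank}S]\le r. \tag{2}
$$

Since $\mathbb E[S]=M$ and $S=PS$, we have $\sigma_i=\mathbb E\langle u_i,Sv_i\rangle=\mathbb E\langle Pu_i,Sv_i\rangle$. The Cauchy–Schwarz inequality gives

$$
\sigma_i^2\ \le\ \pi_i\;\mathbb E\|Sv_i\|^2. \tag{3}
$$

In particular, $\pi_i>0$ whenever $\sigma_i>0$. Dividing by $\pi_i$ for these indices and summing,

$$
\mathbb E\|S\|_F^2\ \ge\ \sum_{i=1}^q\mathbb E\|Sv_i\|^2\ \ge\ \Phi(\pi)\ \ge\ \Phi(p). \tag{4}
$$

The last step holds because, by (2), we can raise the coordinates of $\pi$ to reach a point of $\mathcal P_r$, and doing so cannot increase $\Phi$.

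(ii) We use systematic sampling (Madow, 1949). Let $c_i=p_1+\dots+p_i$ with $c_0=0$, draw $U$ uniformly from $[0,1)$, and set

$$
Z_i=\lfloor c_i+U\rfloor-\lfloor c_{i-1}+U\rfloor .
$$

Then $Z_i\in\{0,1\}$ because $0\le p_i\le 1$, and $\mathbb E Z_i=p_i$ because $\mathbb E\lfloor c+U\rfloor=c$ for every real $c$. The sum of the $Z_i$ telescopes to $\lfloor r+U\rfloor-\lfloor U\rfloor=r$.

For any variables with these properties, $S^\star$ has mean $M$ and at most $r$ nonzero rank-one terms. The matrices $u_iv_i^\top$ are orthonormal and $\mathbb E Z_i^2=p_i$, so $\mathbb E\|S^\star\|_F^2=\Phi(p)$. By (1), this is equality in (i). $\square$

Inequality (3) is a matrix form of the classical bound $(\mathbb EX)^2\le\mathbb P(X\ne0)\,\mathbb E X^2$, with $\|Pu_i\|^2$ in place of the indicator of $\{X\neq0\}$. For $S=S^\star$ and $\sigma_i>0$, this quantity is exactly $Z_i$.

The theorem is now proved, and no formula for $p$ was needed. For implementation, the known formula is rederived in Appendix B.

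**Consequence for VJPs.** Consider a linear node with Jacobian $J\in\mathbb R^{m\times n}$ and incoming gradients $g^{(1)},\dots,g^{(B)}\in\mathbb R^n$. Let $\Gamma=\frac1B\sum_b g^{(b)}g^{(b)\top}$. Replacing $J$ by $JR$, for a random $n\times n$ matrix $R$, causes the distortion

$$
\mathcal L(R)=\frac1B\sum_{b=1}^B\mathbb E\|J(I-R)g^{(b)}\|^2=\mathbb E\|J\Gamma^{1/2}-JR\,\Gamma^{1/2}\|_F^2. \tag{5}
$$

Write $\Gamma^{1/2}J^\top J\,\Gamma^{1/2}=V\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)V^\top$ with $V$ orthogonal and $\sigma_i\ge0$. For $1\le r<n$, define $\mathcal P_r$ and $\Phi$ from these $n$ values.

**Proposition 3.2 (Optimal rank-$r$ VJP sketch).** *Suppose $\Gamma$ is invertible. Over random matrices $R$ with $\mathbb E[R]=I_n$ and rank at most $r$,*

$$
\inf_R\mathcal L(R)=\min_{\mathcal P_r}\Phi-\sum_{i=1}^n\sigma_i^2 .
$$

*If a minimizer $p$ of $\Phi$ has positive coordinates, as it must when all $\sigma_i>0$, then the infimum is attained by*

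$$
R(p)=\Gamma^{1/2}\,V\operatorname{diag}\Big(\frac{Z_1}{p_1},\dots,\frac{Z_n}{p_n}\Big)V^\top\,\Gamma^{-1/2},
$$

*with the $Z_i$ as in Theorem 3.1.*

*Sketch of proof.* Apply Theorem 3.1 to $M=J\Gamma^{1/2}$ and $S=JR\,\Gamma^{1/2}$. The choice $R=R(p)$ gives $S=S^\star$. Appendix A.1 has the full argument. $\square$

The conditions on $\Gamma$ and $p$ are exactly those under which $R(p)$, the formula of Bakong et al., is defined. Appendix A.2 removes the first, and shows that without the second the infimum may not be attained.

## 4 Conclusion & Future Work

Every unbiased low-rank sketch defines sampling probabilities through its range. Sampling singular components with these probabilities does at least as well as the sketch along each right singular vector of $M$. Optimality over all random matrices thus reduces directly to optimality over probability vectors.

The argument concerns one matrix at a time. It would be interesting to know whether range projectors also give sharp bounds for sketches coordinated across layers, a design problem raised by Bakong et al. (2026).

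## 5 Related Work

**Proof by Majorization.** Bakong et al. (2026) apply Jensen's inequality to sums of the top singular values of $S$, using the convexity of these sums. They split the spectrum at a threshold index and minimize a quadratic function under weak majorization constraints. The Karush–Kuhn–Tucker conditions then identify the result with $\min\Phi$. Lines (2)–(4) replace all of these steps, and the singular values of $S$ never appear.

**Proof by Duality.** Benzing et al. (2019) had already constructed a minimum-variance unbiased low-rank approximation and proved its optimality by duality. Barnes et al. (2025) showed that sampling singular components meets the same bound. In their presentation, the proof has four steps:

1. Find the number $k$ of components that are always kept and the level $c=\sum_{j>k}\sigma_j/(r-k)$, and verify $\sigma_k\ge c$.
2. Use unbiasedness to move the target from $M$ to the matrix whose remaining nonzero singular values are raised to $c$.
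3. Apply the Eckart–Young–Mirsky theorem to the new target.
4. Check that the sampler matches the resulting bound.

That proof is short, but it requires the explicit optimum, a dual matrix built from it, and the deterministic low-rank approximation theorem. Ours requires none of the three, and does not even order the singular values. Our sampler is the one used by Barnes et al. and Bakong et al., so the simplification lies in the lower bound.

**Range Projectors.** The closest technique is that of Liu (2026, Lemma C.3), who studies the stability of iterated sketches and credits the Frobenius theorem to the works above. In our notation, Liu uses $PS=S$ to expand $\mathbb E\|P-SM^\top\|_F^2$. This yields a trace inequality between expected rank and second moment, summed over all directions. Inequality (3) is a directionwise counterpart of that bound. Keeping the directions separate retains the constraints $\pi_i\le1$, which is what allows the immediate comparison with $\min\Phi$. The bounds (2) on the diagonal of a projector are classical, and familiar from the maximum principle of Fan (1949).

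**Restricted Classes of Sketches.** Optimal unbiased sparsification in a fixed basis is studied by Fearnhead & Clifford (2003), Wang et al. (2018) and Barnes et al. (2024). Li et al. (2026) optimize over positive semidefinite sketches whose mean is a multiple of the identity. The spectral ATOMO method of Wang et al. samples singular components independently. Since $\mathbb E\|S^\star\|_F^2$ depends only on the marginals of the $Z_i$, Theorem 3.1(i) shows that independent sampling with the probabilities $p_i$ is optimal among all unbiased sketches of expected rank at most $r$.

## A Proofs

### A.1 Proof of Proposition 3.2

**Proposition A.1 (Restatement of Proposition 3.2).** *Suppose $\Gamma$ is invertible. The infimum of $\mathcal L(R)$ over random $R$ with mean $I_n$ and rank at most $r$ equals $\min_{\mathcal P_r}\Phi-\sum_i\sigma_i^2$. It is attained by $R(p)$ whenever $p$ is a minimizer of $\Phi$ with positive coordinates.*

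*Proof.* Appending zero rows to $J$ changes neither $\mathcal L$ nor $J^\top J$, so assume $m\ge n$. Let $M=J\Gamma^{1/2}$ and let $v_i$ be the columns of $V$. The vectors $Mv_i$ are orthogonal with norms $\sigma_i$, so $M$ has an SVD $\sum_{i=1}^n\sigma_iu_iv_i^\top$.

**Lower bound.** For admissible $R$, the matrix $S=JR\,\Gamma^{1/2}$ has mean $M$ and rank at most $r$. By (5) and Theorem 3.1(i), $\mathcal L(R)\ge\min\Phi-\sum_i\sigma_i^2$.

**Upper bound.** Take any $p\in\mathcal P_r$ with positive coordinates. The proof of Theorem 3.1(ii) supplies variables $Z_i$ for it, since their construction does not use minimality. Then $R(p)$ has mean $I_n$ and rank $r$, and

$$
JR(p)\,\Gamma^{1/2}=MV\operatorname{diag}(Z_i/p_i)V^\top=\sum_{i=1}^n\sigma_i\frac{Z_i}{p_i}u_iv_i^\top .
$$

Hence $\mathcal L(R(p))=\Phi(p)-\sum_i\sigma_i^2$, which meets the lower bound when $p$ is a minimizer.

If a minimizer $p$ has a zero coordinate, set $p_i^\varepsilon=(1-\varepsilon)p_i+\varepsilon r/n$ for $0<\varepsilon<1$. This point of $\mathcal P_r$ has positive coordinates, and $\Phi(p^\varepsilon)\le\Phi(p)/(1-\varepsilon)$. Letting $\varepsilon\to0$ gives the stated infimum. $\square$

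### A.2 Degenerate Cases

**Singular $\Gamma$.** Let $N$ be the orthogonal projector onto $\ker\Gamma$, so that $T=\Gamma^{1/2}+N$ is invertible and $\Gamma^{1/2}=T(I-N)$. The symmetric matrix $M^\top M$ vanishes on $\ker\Gamma$, so we may choose each column of $V$ in $\ker\Gamma$ or in its orthogonal complement. Then $D=V\operatorname{diag}(Z_i/p_i)V^\top$ commutes with $N$.

Redefine $R(p)=TDT^{-1}$. This matrix has mean $I_n$ and rank $r$, and

$$
R(p)\,\Gamma^{1/2}=TD(I-N)=\Gamma^{1/2}D.
$$

The proof in A.1 now applies unchanged.

**Vanishing probabilities.** Take $J=\operatorname{diag}(1,1,0)$, $\Gamma=I_3$ and $r=1$, so that $\min\Phi=4$. Suppose $R$ attains the infimum, and let $S=JR$. By (2) and (3),

$$
4=\mathbb E\|S\|_F^2\ \ge\ \frac1{\pi_1}+\frac1{\pi_2}+\mathbb E\|Se_3\|^2\ \ge\ \frac{4}{\mathbb E[\operatorname{rank}S]}+\mathbb E\|Se_3\|^2 .
$$

Thus $\operatorname{rank}S=1$ and $Se_3=0$ almost surely. Since $\ker R\subseteq\ker S$ and $\operatorname{rank}R\le1$, the two kernels coincide. So $Re_3=0$ almost surely, contradicting $\mathbb E[R]=I_3$. The infimum is therefore not attained.

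## B Computing the Probabilities

If $\operatorname{rank}M\le r$, any $p\in\mathcal P_r$ with $p_i=1$ for all $\sigma_i>0$ minimizes $\Phi$, and $S^\star=M$.

Otherwise, continuity gives $\tau>0$ with $\sum_i\min(1,\sigma_i/\tau)=r$. The value

$$
p_i=\min(1,\sigma_i/\tau)
$$

is the unique minimizer of $x\mapsto\sigma_i^2/x+\tau^2x$ on $[0,1]$, where the first term is omitted if $\sigma_i=0$. Summing over $i$ shows that $p$ is the unique minimizer of $\Phi+\tau^2r$, and hence of $\Phi$, on $\mathcal P_r$. The minimal variance in Theorem 3.1 is then

$$
\Phi(p)-\|M\|_F^2=\sum_{i=1}^q\sigma_i\max(\tau-\sigma_i,0).
$$
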